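\documentclass[10pt,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}
\newtheorem{defi}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}

\title{Expulsion of a PD-like Circumnavigating Vehicle by a Slower Confined Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether a target that never leaves a fixed disc can drive to infinity a constant-speed vehicle that is trying to circumnavigate it. For the Proportional Derivative (PD)-like controller of Dong, You, Xie and Hu, with exact range rate and no input limit, we compute the worst-case linear growth rate of the range for all positive gains, target speeds and disc radii. Below the resulting threshold, the range is ultimately bounded from every initial state. Above it, a smooth periodic motion on a segment, fixed in advance, expels every vehicle that starts far enough away in a sector. For a large enough disc, the critical ratio of target speed to vehicle speed lies strictly between $\pi/4$ and $1$ for all gains, and $\pi/4$ is best possible. We also find the critical ratio for arbitrarily small target acceleration. Finally, a slower confined target that observes a distant vehicle and can change velocity instantly defeats a wide class of memoryless range-based controllers, whereas a bias that fades with the range keeps every slower target within bounded distance.
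\end{abstract}

\section{Introduction}

In range-based circumnavigation, a vehicle has to orbit a target whose direction it cannot sense. The available guarantees can be sorted by what they assume about the target.

If the target is stationary, a constant-speed vehicle can be steered to the desired circle by a memoryless function of the range and its rate \cite{Cao,Milutinovic}. Recent work adds safety constraints to range-only circumnavigation \cite{Singh}.

If the target drifts slowly and the vehicle knows its own position, the estimator-based design in \cite{Shames} keeps the error small. A discrete-time range-only pursuer with simple motion captures an evader of less than half its speed in \cite{Bopardikar}. For a nonholonomic vehicle, the sliding mode controllers in \cite{Matveev11,Matveev15} follow a slower target whose acceleration is small enough relative to the turning capability. Dong, You, Xie and Hu \cite{Dong} obtain an error bound with a continuous PD-like controller. It consists of a constant bias, a linear D term and a saturated P term, and their gain conditions imply that the target has less than half the speed of the vehicle.

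These results are sufficient conditions for success. When they do not apply, one expects a loss of accuracy, or a target that gets away. We ask about a different failure: \emph{can the target stay where it is and make the vehicle leave?} The question is suggested by the structure of the PD-like controller. Far from the target the P term is saturated, so the heading is a linear function of time and range. The range therefore grows whenever the vehicle turns faster than a fixed rate, and the target can influence the turn without going anywhere.

The analysis leads to a forced Adler equation \cite{Adler}, which also models an overdamped Josephson junction. Its linearization and its response to slow forcing are well known, see \cite{Gandhi}. A heading that is linear in time and in the measured signal also occurs in bounded extremum seeking \cite{Scheinker}. The closest optimization result that we know is due to Dasanayake and Li \cite{Dasanayake}, who minimize the duration of one cycle of a phase oscillator by a bounded zero-mean bang-bang input. Our optimal input is of that type when the disc is large. Here one must also handle a constraint on the integral of the input, arbitrarily many cycles with possible reversals, and the drift of the bearing in the plane.

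We obtain the following results. The first three concern the PD-like controller with exact range rate and no input limit.
\begin{itemize}
\item[(a)] We give an explicit threshold in the gains, the target speed and the disc radius. Below it the range is ultimately bounded from every initial state. Above it a periodic target that senses nothing expels all sufficiently distant vehicles in a sector, at a rate arbitrarily close to the best rate of any admissible target.
\item[(b)] A confined target with at most $\pi/4$ of the vehicle speed never expels the vehicle, and this constant is sharp over all gains. For every choice of gains, some strictly slower confined target does expel it.
\item[(c)] For arbitrarily small acceleration and unrestricted disc radius, the critical speed has a closed form. It can be as low as $\sqrt3/2$ of the vehicle speed.
\item[(d)] An observing, slower, confined target with no acceleration bound also expels a distant vehicle under the range-rate controllers of \cite{Cao,Matveev11,Matveev15}. A PD-like controller with a fading bias cannot be expelled by any slower target.
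\end{itemize}

Section \ref{sec2} states the problem and Section \ref{sec3} designs the target. Section \ref{sec4} proves (a)--(c), and Section \ref{sec5} proves (d). Two longer proofs are placed in the Appendix.

\section{Problem Formulation}\label{sec2}

Let $\bm n(\theta)=[\cos\theta,\sin\theta]^\top$. The vehicle obeys
\begin{equation}\label{veh}
\dot{\bm p}=v\,\bm n(\theta),\qquad \dot\theta=\omega,
\end{equation}
with constant $v>0$, and its range to the target $\bm p_o$ is $d=\|\bm p-\bm p_o\|$. For a desired radius $r_d$, put $e=(d-r_d)/r_d$ and $\omega_c=v/r_d$. The PD-like controller of \cite{Dong} is
\begin{equation}\label{pd}
\omega=\omega_c+c_1\dot e+c_2\sat(e),\qquad c_1,c_2>0,
\end{equation}
where $\sat$ is the projection onto $[-1,1]$.

\begin{defi}
Given $\bar v_o,\bar r_o>0$, a target is \emph{admissible} if its path is Lipschitz, $\|\dot{\bm p}_o\|\le\bar v_o$ and $\|\bm p_o\|\le\bar r_o$. A target with a bounded path is \emph{confined}. It \emph{expels} the vehicle if $\liminf_{t\to\infty}d(t)/t>0$.
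\end{defi}

In the variables $\bm p$ and $\theta-c_1e$, the closed loop is globally Lipschitz. It thus has a unique global solution for every Lipschitz target. Differential relations are understood almost everywhere. A smooth periodic target has bounded acceleration, so it is also a double-integrator target as in \cite{Dong}.

Our objective is to decide when an admissible target can expel the vehicle. The answer depends on three numbers:
\begin{equation}\label{par}
\beta=\frac{\omega_c+c_2}{c_1\omega_c},\qquad
\mu=\frac{\bar v_o}{v},\qquad r=\frac{c_1\bar r_o}{r_d}.
\end{equation}
The gain condition of \cite[Proposition 1]{Dong} is $\beta<1$. The conditions of \cite[Proposition 2]{Dong} imply $c_1-1>2(c_1+1)\mu$, and hence $\mu<1/2$. We allow all positive $\beta,\mu,r$.

The lemmas and proofs of Sections \ref{sec3}--\ref{sec4} and the Appendix use $r_d/c_1$ as the unit of length and $r_d/(c_1v)$ as the unit of time. The vehicle speed is then $1$, the target bounds are $\mu$ and $r$, and
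\begin{equation}\label{far}
\omega=\beta+\dot d\qquad\text{whenever } d\ge2c_1 .
\end{equation}
The propositions are stated in the original units.

\section{Target Design}\label{sec3}

We first reduce the motion of a distant vehicle to a scalar phase model, and then find the input that turns this phase fastest.

\subsection{The phase model}

Write $\bm p=R\,\bm n(\psi)$ and $\phi=\theta-\psi$, with real-valued angles, and let
\[
b(\phi)=\beta+\cos\phi .
\]
The unit vector $(\bm p-\bm p_o)/d$ differs from $\bm n(\psi)$ by at most $2r/R$. For large $R$, \eqref{veh} and \eqref{far} therefore give
\begin{equation}\label{polar}
\begin{split}
&\dot R=\cos\phi,\qquad \dot\psi=\frac{\sin\phi}{R},\\
&\dot\phi=b(\phi)-\bm n(\psi)^\top\dot{\bm p}_o+\mathcal O(1/R),
\end{split}
\end{equation}
uniformly over admissible targets. Freezing $\psi$ leads to the phase model
\begin{equation}\label{phase}
\dot\phi=b(\phi)+\dot y,\qquad |y|\le r,\quad|\dot y|\le\mu .
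\end{equation}
Here $\dot y<0$ means that the target moves toward the vehicle.

\begin{lemma}\label{window}
For every $L>0$ there is $R_L$ with the following property for all admissible targets. Suppose that $R(t)\ge R_L$. Let $\tilde\phi$ solve \eqref{phase} with $y(\cdot)=-\bm n(\psi(t))^\top\bm p_o(\cdot)$ and $\tilde\phi(t)=\phi(t)$. Then the increments over $[t,t+L]$ satisfy
\[
|\Delta R-(\Delta\tilde\phi-\beta L)|\le2r+1 .
\]
\end{lemma}
\begin{proof}
On this interval $R\ge R(t)-L$, and $\psi$ changes by $\mathcal O(1/R(t))$. By \eqref{polar} and Gronwall's inequality, $\phi-\tilde\phi=\mathcal O(1/R(t))$, with a constant that depends on $L$. Thus $\Delta R=\int\cos\tilde\phi+\mathcal O(1/R(t))$. Moreover, $\int\cos\tilde\phi=\Delta\tilde\phi-\beta L-\Delta y$ and $|\Delta y|\le2r$.
\end{proof}

The target thus needs to make the mean of $\dot\phi$ exceed $\beta$.

\subsection{The optimal shuttle}\label{shuttle}

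The target should approach when the vehicle points away from it, which slows the turn and prolongs the outbound leg. It should retreat when the vehicle points at it, which cuts the inbound leg short.

Suppose that $\beta+\mu>1$, and let $m=\min\{\mu,1+\beta\}$. Define two switching angles as functions of a half-stroke $\ell\ge0$ by
\begin{equation}\label{alpha}
\begin{aligned}
m\frac{d\alpha_1}{d\ell}&=b(\alpha_1)-m,&\alpha_1(0)&=0,\\
\mu\frac{d\alpha_2}{d\ell}&=-b(\alpha_2)-\mu,&\alpha_2(0)&=\pi .
\end{aligned}
\end{equation}
If $\mu<1+\beta$, then $\alpha_1$ increases and $b(\alpha_1)>\mu$. Otherwise $\alpha_1\equiv0$. The angle $\alpha_2$ decreases at a rate bounded away from zero, so the two angles meet at a unique $\ell_*>0$.

Take $\ell=\min\{r,\ell_*\}$ and write $\alpha_i=\alpha_i(\ell)$. If $b(\alpha_2)>0$, which always holds when $\ell=\ell_*$, set
\begin{equation}\label{Omega}
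T=\frac{2\ell}{m}+\frac{2\ell}{\mu}+2\int_{\alpha_1}^{\alpha_2}\frac{d\phi}{b(\phi)},
\qquad \Omega=\frac{2\pi}{T}.
\end{equation}
If $b(\alpha_2)\le0$ or $\beta+\mu\le1$, set $\Omega=0$. This defines $\Omega=\Omega(\beta,\mu,r)$ by elementary integrals.

For $\Omega>0$, the \emph{shuttle} is the following $T$-periodic input, listed together with a solution of \eqref{phase}.
\begin{center}
\begin{tabular}{c|c|c}
$\dot y$&$y$&$\phi$\\\hline
$-m$&$\ell\to-\ell$&$-\alpha_1\to\alpha_1$\\
$0$&$-\ell$&$\alpha_1\to\alpha_2$\\
$\mu$&$-\ell\to\ell$&$\alpha_2\to2\pi-\alpha_2$\\
$0$&$\ell$&$2\pi-\alpha_2\to2\pi-\alpha_1$
\end{tabular}
\end{center}
Its phase has mean rate $\Omega$. No input, periodic or not, does better.

\begin{lemma}\label{opt}
For every $\varepsilon>0$ there is $C$ such that all inputs and solutions of \eqref{phase} satisfy
\[
\phi(t+L)-\phi(t)\le(\Omega+\varepsilon)L+C,\qquad\forall t,\ \forall L\ge0 .
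\]
\end{lemma}
\begin{proof}
The proof is given in Appendix A.
\end{proof}

In particular, $\Omega$ is nondecreasing in $\mu$ and in $r$.

\section{Expulsion under the PD-like Controller}\label{sec4}

\subsection{The threshold}

\begin{prop}\label{upper}
Consider \eqref{veh} under \eqref{pd}. For every admissible target and every initial state,
\begin{equation}\label{rate}
\limsup_{t\to\infty}\frac{d(t)}t\le v\max\{\Omega-\beta,0\}.
\end{equation}
If $\Omega<\beta$, then $\limsup_{t\to\infty}d(t)\le D$ for a constant $D$ that is independent of the admissible target and of the initial state.
\end{prop}
\begin{proof}
Fix $\gamma>\Omega-\beta$. By Lemmas \ref{window} and \ref{opt}, there is $L$ such that $R(t+L)\le R(t)+\gamma L$ whenever $R(t)\ge R_L$. In addition, $|\dot R|\le1$ everywhere. If $\gamma>0$, induction gives
\[
R(nL)\le\max\{R(0),R_L+L\}+n\gamma L,
\]
which proves \eqref{rate}. If $\Omega<\beta$, take $\gamma<0$. Then $R(nL)$ enters $[0,R_L+L]$ and stays there, so $D=R_L+2L+r$ suffices.
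\end{proof}

The bound \eqref{rate} is sharp, even for targets that do not observe the vehicle.

\begin{prop}\label{lower}
Consider \eqref{veh} under \eqref{pd}, and let $0<\gamma<\Omega-\beta$. There are a smooth periodic admissible target on the horizontal axis and constants $R_0,\psi_0>0$ such that
\[
\liminf_{t\to\infty}d(t)/t\ge\gamma v
\]
whenever $R(t_0)\ge R_0$ and $|\psi(t_0)|\le\psi_0$, for every initial time $t_0$ and every initial heading.
\end{prop}

The difficulty is the bearing. The bound $|\dot\psi|\le1/R$ is not integrable along a linear escape, so the vehicle might drift to a direction from which the shuttle is ineffective. The next lemma excludes this.

We use the standard properties of the rotation number \cite[Chapter 11]{Katok}. If $y$ is $T$-periodic, then $\rho(y)=\lim_{t\to\infty}\phi(t)/t$ exists for \eqref{phase} and is the same for all solutions. Over any $n$ periods,
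\begin{equation}\label{rot}
|\Delta\phi-\rho(y)nT|\le2\pi .
\end{equation}
The rotation number is continuous in the period map. Writing \eqref{phase} for $\phi-y$ shows that it is continuous under uniform convergence of $T$-periodic inputs. For $\dot\phi=q+\cos\phi$ with constant $q$, it equals
\[
\rho_0(q)=\sgn(q)\sqrt{\max\{q^2-1,0\}},
\]
and \eqref{rot} holds on intervals of any length.

\begin{lemma}\label{sector}
Let $y$ be a smooth $T$-periodic input of \eqref{phase} with $\rho(y)>\beta+\gamma$, where $\gamma>0$. Then the target $\bm p_o=[-y,0]^\top$ has the property stated in Proposition \ref{lower}.
\end{lemma}
\begin{proof}
{\bf Step 1}: we choose the sector. At the bearing $\psi$, the input of the phase model is $y\cos\psi$. Its rotation number $\hat\rho(\psi)$ is even and continuous, with $\hat\rho(0)>\beta+\gamma$ and $\hat\rho(\pi/2)=\rho_0(\beta)<\beta$.

Choose $\rho_1\in(\beta+\gamma,\hat\rho(0))$ with $\rho_1T\notin2\pi\mathbb Z$, and let $\psi_1$ be the least positive root of $\hat\rho=\rho_1$. Then $\hat\rho\ge\rho_1$ on $[-\psi_1,\psi_1]$. Choose $\psi_0\in(0,\psi_1)$ such that $\hat\rho T\notin2\pi\mathbb Z$ on the set $I=\{\psi_0\le|\psi|\le\psi_1\}$.

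{\bf Step 2}: for $\psi\in I$, we construct a smooth function $U(t,\phi,\psi)$, periodic in $t$ and $\phi$, such that
\begin{equation}\label{cohom}
\partial_tU+\big(b(\phi)+\dot y\cos\psi\big)\partial_\phi U=\sin\phi .
\end{equation}
With $q(t)=\beta+\dot y(t)\cos\psi$, consider
\[
\dot{\bm\xi}=\frac12\begin{bmatrix}0&1-q\\1+q&0\end{bmatrix}\bm\xi .
\]
Writing $\bm\xi=\|\bm\xi\|\bm n(\phi/2)$ gives
\[
\dot\phi=q+\cos\phi,\qquad\frac{d}{dt}\ln\|\bm\xi\|^2=\sin\phi .
\]
Let $X(t)$ be the fundamental matrix that equals the identity at $t=0$, and let $M=X(T)$. Then $\det M=1$. A real eigenvector of $M$ would give $\hat\rho T\in2\pi\mathbb Z$, so there is none. The quadratic form $Q(\bm\xi)=\det[\bm\xi,M\bm\xi]$ is therefore definite, and $Q(M\bm\xi)=Q(\bm\xi)$. Put
\[
U=-\ln\big|Q\big(X(t)^{-1}\bm n(\phi/2)\big)\big| .
\]
This function is smooth and $2\pi$-periodic in $\phi$. It is $T$-periodic in $t$ because $X(t+T)=X(t)M$. Along a solution it equals $\ln\|\bm\xi\|^2$ plus a constant, which proves \eqref{cohom}. Since $I$ is compact, $U$ and its first derivatives are bounded.

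{\bf Step 3}: we show that the vehicle stays in the sector $|\psi|<\psi_1$. Choose $L=nT$ with $(\rho_1-\beta-\gamma)L\ge2\pi+2r+1$, and let $R_0\ge R_L$. As long as $|\psi|\le\psi_1$, Lemma \ref{window} and \eqref{rot} give
\begin{equation}\label{grow}
R(t)\ge R_0+\gamma(t-t_0)-(1+\gamma)L .
\end{equation}
Suppose that $|\psi|$ first reaches $\psi_1$ at $t_2$, and let $t_1$ be the last earlier time with $|\psi|=\psi_0$. On $[t_1,t_2]$, \eqref{polar} and \eqref{cohom} give $\dot U=\sin\phi+\mathcal O(1/R)$. Hence
\[
\frac{d}{dt}\Big(\psi-\frac UR\Big)=\mathcal O(1/R^2).
\]
Integrating and using \eqref{grow}, we get $\psi_1-\psi_0=\mathcal O(1/R_0)$. This is false for large $R_0$, so \eqref{grow} holds for all $t\ge t_0$.
\end{proof}

\begin{IEEEproof}[Proof of Proposition \ref{lower}]
The shuttle has rotation number $\Omega$. Convolution with a narrow smooth probability density preserves its period and both bounds in \eqref{phase}, and keeps the rotation number above $\beta+\gamma$. Now apply Lemma \ref{sector}.
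\end{IEEEproof}

\subsection{The critical speed}

Let $h(\sigma)=\tan(\pi\sqrt\sigma/4)/\sqrt\sigma$, continued analytically to all $\sigma<4$. Define
\begin{equation}\label{P}
\begin{split}
\sigma_\pm&=\frac{(\beta\pm\mu)^2-1}{\beta^2},\\
P(\beta,\mu)&=\Big(1-\frac{(1-\mu)^2}{\beta^2}\Big)h(\sigma_-)h(\sigma_+).
\end{split}
\end{equation}

\begin{prop}\label{speed}
For every $\beta>0$, the equation $P(\beta,\mu)=1$ has exactly one root $\mu_*=\mu_*(\beta)$ with $\max\{0,1-\beta\}<\mu_*<1$ and $\sigma_+<4$. Moreover:
\begin{itemize}
\item[(a)] If $\mu<\mu_*$, then $\Omega<\beta$ for every disc radius.
\item[(b)] If $\mu>\mu_*$, then $\Omega>\beta$ whenever
\begin{equation}\label{radius}
\bar r_o\ge\frac{\pi v}{2(\omega_c+c_2)} .
\end{equation}
\item[(c)] $\pi/4<\mu_*(\beta)<1$, and $\mu_*(\beta)\to\pi/4$ as $\beta\to\infty$.
\end{itemize}
\end{prop}
\begin{proof}
The proof is given in Appendix B.
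\end{proof}

Thus no tuning of \eqref{pd} is safe against all slower confined targets. Raising the gains at fixed $\beta$ leaves $\mu_*$ unchanged and shrinks the disc in \eqref{radius}.

For an illustration, take the gains $c_1=200$ and $c_2=30$ of \cite{Dong}, with $v=0.5$ m/s, $r_d=2$ m and no input limit. Then $\beta=0.605$. Evaluating \eqref{P} gives $P\approx0.97$ at $\mu=0.80$ and $P\approx1.03$ at $\mu=0.81$. A target with $81\%$ of the vehicle speed can therefore expel the vehicle while staying within $2.6$ cm of a fixed point. With $80\%$, no confined target can.

\subsection{Small target acceleration}

The shuttle reverses quickly. An acceleration bound does not remove the effect if the target has more room.

\begin{prop}\label{slow}
Consider \eqref{veh} under \eqref{pd}, and let
\[
\mu_s=\sqrt{1+4\beta^2}-\beta .
\]
\begin{itemize}
\item[(a)] If $\mu>\mu_s$, then for every $\bar a_o>0$ there is a smooth periodic target on a segment, with speed at most $\bar v_o$ and acceleration at most $\bar a_o$, that expels all sufficiently distant vehicles in a sector.
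\item[(b)] If $\mu<\mu_s$, there is $\bar a_o>0$ such that $d$ is bounded for every initial state and every confined target with speed at most $\bar v_o$ and acceleration at most $\bar a_o$.
\end{itemize}
\end{prop}
\begin{proof}
Note that $\beta<\mu_s<1+\beta$ and $\rho_0(\beta+\mu_s)=2\beta$.

(a) We may lower $\mu$ so that $\mu_s<\mu<1+\beta$. Then $\rho_0(\beta-\mu)=0$ and $\rho_0(\beta+\mu)>2\beta$. Let $\dot y$ alternate between $\mu$ and $-\mu$ on intervals of length $L$. Smooth it with a fixed kernel that is wide enough for the acceleration bound. In each period $2L$, every solution gains $\rho_0(\beta+\mu)L+\mathcal O(1)$ in phase. So $\rho(y)>\beta$ for large $L$, and Lemma \ref{sector} applies with $r=\max|y|$.

(b) Choose $\nu\in(\max\{\mu,\beta\},\mu_s)$ and put $K=\rho_0(\beta+\nu)<2\beta$. Since $\rho_0(q)/q$ is nondecreasing for $q>0$, and by convexity,
\[
\rho_0(\beta+w)\le K\frac{\max\{\beta+w,0\}}{\beta+\nu}\le K\frac{w+\nu}{2\nu},\quad|w|\le\nu .
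\]
Let the acceleration bound be $L^{-2}$, where $1/L\le\nu-\mu$. On an interval of length $L$, each projection $y$ of the target satisfies $\dot y\le w:=(\Delta y+1)/L$, and $|w|\le\nu$. Comparison with the constant input $w$ gives
\[
\Delta\phi\le\frac{KL}2+\frac{K(\Delta y+1)}{2\nu}+2\pi .
\]
Over consecutive intervals, the terms $\Delta y$ telescope to a bounded sum. So Lemma \ref{opt} holds for these inputs with $\Omega$ replaced by $K/2+(K/(2\nu)+2\pi)/L$. This is less than $\beta$ for large $L$, and the proof of Proposition \ref{upper} applies.
\end{proof}

We have $\mu_s<1$ exactly when $\beta<2/3$. The minimum of $\mu_s$ is $\sqrt3/2$, attained at $\beta=1/(2\sqrt3)$.

\section{Expulsion under Other Range-based Controllers}\label{sec5}

\subsection{Memoryless controllers}

We now let the target observe the vehicle and change its velocity instantly. The linearity of the D term is then irrelevant.

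\begin{prop}\label{general}
Consider \eqref{veh} under a Borel measurable law $\omega=F(d,\dot d)$. Suppose that the finite limit $f(s)=\lim_{d\to\infty}F(d,s)$ exists for every $|s|<v$. Suppose also that $f$ is continuous at $0$, that $f(0)\ne0$, and that $f$ is not constant on $(-v,v)$. Then there are $\bar v_o<v$, $\bar r_o$ and $R_0$ such that an admissible target, which starts at the origin and observes the vehicle, can expel it from every initial state with $R\ge R_0$.
\end{prop}
\begin{proof}
Take $v=1$. After a reflection of the plane, $f(0)>0$. The target stays at $\bm p_o=-y\,\bm n(\psi)$, so that $d=R+y$. It imposes a range rate $s$ by choosing $\dot y=s-\cos\phi$. Then
\begin{equation}\label{gen}
\begin{split}
&\dot R=\cos\phi,\qquad\dot\phi=F(d,s)-\sin\phi/R,\\
&\|\dot{\bm p}_o\|\le|s-\cos\phi|+|y|/R .
\end{split}
\end{equation}

{\bf Step 1}: we design two maneuvers for the limit equation $\dot\phi=f(s)$. Choose $s_1\in(-1,1)$ with $f(s_1)\ne f(0)$. Choose $\phi_1\in(\pi/3,2\pi/3)$ with
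\[
|s_1-\cos\phi_1|<1,\qquad(f(0)-f(s_1))\cos\phi_1>0 .
\]
Choose $s_0\in(0,1/2)$ such that $f>0$ on $[-s_0,s_0]$.

Maneuver $\pm$ starts at $\phi=\phi_1$ and holds $s=s_1$ for a short time $\tau$. It then uses $s=\pm s_0$ on the arc $[4\pi/3,5\pi/3]$ and $s=0$ elsewhere, until $\phi=\phi_1+2\pi$. The integral of $\cos\phi$ over that arc is zero. Hence
\begin{align*}
\Delta R&=\tau\big(1-f(s_1)/f(0)\big)\cos\phi_1+\mathcal O(\tau^2),\\
\Delta y&=\pm\frac{\pi s_0}{3f(\pm s_0)}+\mathcal O(\tau).
\end{align*}
Fix $\tau$ so small that $\Delta R>0$, $\pm\Delta y>0$, and $|s_1-\cos\phi|<1$ on the first leg.

Next, replace $s=0$ by $s=\varepsilon\sgn(\cos\phi)$. As $f$ is continuous at $0$, the signs of $\Delta R$ and $\Delta y$ persist for small $\varepsilon>0$. Now $|s-\cos\phi|\le1-2\delta$ throughout both maneuvers, for some $\delta>0$.

{\bf Step 2}: we apply them to \eqref{gen}. The target first uses $s=\varepsilon\sgn(\cos\phi)$ until $\phi=\phi_1$ modulo $2\pi$. At the start of each later turn, it selects maneuver $-$ if $y\ge0$ and maneuver $+$ otherwise.

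Only finitely many values of $s$ occur, and all angle-triggered switches are transversal. As $R\to\infty$ with $y$ bounded, the true maneuvers therefore converge uniformly to those of Step 1. For large $R_0$, induction over the turns shows that $|y|$ stays below a constant independent of $R_0$, that the target speed is at most $1-\delta$, and that each turn adds a fixed positive amount to $R$ in bounded time.
\end{proof}

The hypotheses hold in each of the following cases.
\begin{itemize}
\item The controller \eqref{pd}, for all gains. If $\beta<1$, it may also be clipped at any input limit $\bar\omega>0$, since $f(0)>0=f(-\beta v)$.
\item The range-rate controller of \cite{Cao}, where $f(s)=-k(v+s)$ with $k\ne0$.
\item The sliding mode controllers of \cite{Matveev11,Matveev15}, where $f(s)=\pm\bar\omega\sgn(s+s_*)$ with $0<s_*<v$.
\end{itemize}
This does not contradict the theorems of those papers, which assume a stationary target or restrict its maneuverability.

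Under \eqref{pd}, the vehicle need not start far away.

\begin{coro}
Consider \eqref{veh} under \eqref{pd} with any positive gains. From every initial state with $d\ge r_d$, including the desired orbit, the vehicle can be expelled by an observing confined target whose speed is bounded by a constant less than $v$.
\end{coro}
\begin{proof}
Let $\varphi$ be the angle from $\bm p-\bm p_o$ to the heading, and let $a(d)=\omega_c+c_2\sat(e)$. The target first uses $\dot{\bm p}_o=(1-\varepsilon(2+\cos\varphi))\dot{\bm p}$ with a small $\varepsilon>0$. While $d\ge r_d/2$ and $a(d)\ge\omega_c/2$,
\[
\dot d=\varepsilon v(2+\cos\varphi)\cos\varphi,\qquad\dot\varphi=a(d)+\mathcal O(\varepsilon).
\]
The function $W=d-\varepsilon v(2\sin\varphi+\frac14\sin2\varphi)/a(d)$ then satisfies $\dot W=\varepsilon v/2+\mathcal O(\varepsilon^2)$. So $d$ stays above $r_d-\mathcal O(\varepsilon)$ and exceeds $R_0$ in finite time. At that time, place the origin at the target and apply Proposition \ref{general}.
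\end{proof}

\subsection{A fading bias}

The assumption $f(0)\ne0$ cannot be dropped, and this suggests a remedy. Consider
\begin{equation}\label{fade}
\omega=c_1\dot e+\big(\omega_c+c_2\sat(e)\big)\min\{1,2r_d/d\},
\end{equation}
which coincides with \eqref{pd} for $d\le2r_d$.

\begin{prop}
Consider \eqref{veh} under \eqref{fade}. For every initial state and every Lipschitz target with speed at most $\bar v_o<v$, confined or not,
\[
\limsup_{t\to\infty}d(t)\le D_0+\frac{2\pi r_d}{c_1},
\]
where $D_0=2r_d\max\{1,(2v+c_2r_d)/(c_1(v-\bar v_o))\}$.
\end{prop}
\begin{proof}
Let $k=c_1/r_d$, and consider an interval on which $d\ge D_0$. There $\omega=k\dot d+(2v+2c_2r_d)/d$, and the line of sight turns at a rate of at most $2v/d$. With $\varphi$ as above,
\[
\frac{2c_2r_d}{d}\le\dot\varphi-k\dot d\le\frac{4v+2c_2r_d}{d}\le k(v-\bar v_o).
\]
Since $\dot d\le v\cos\varphi+\bar v_o$, we get $\dot\varphi\le kv(1+\cos\varphi)$. By comparison, $\varphi$ gains at most $2\pi$. The lower bound above then gives
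\[
k\,\Delta d+2c_2r_d\int\frac{dt}{d(t)}\le2\pi .
\]
Thus $d$ gains at most $2\pi/k$ on any such interval, and the interval cannot be infinite.
\end{proof}

\section{Conclusion}

We have determined the worst linear growth rate of the range that a confined target can cause under the PD-like controller with exact range rate and no input limit. For all gains, the critical speed ratio lies strictly between $\pi/4$ and $1$, and above it a periodic motion on a short segment expels distant vehicles in a sector. Our positive results give boundedness of the range, not a small circumnavigation error. On the threshold $\Omega=\beta$ we have shown only that the range grows sublinearly. It is also open whether one slower preplanned motion can expel distant vehicles from all bearings.

\appendices
\section{Proof of Lemma \ref{opt}}

Assume first that $\Omega>0$. Let $\lambda_i=1/b(\alpha_i)$ and $J=[\alpha_2,2\pi-\alpha_2]$. Put
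\[
T_1=\frac{2\ell}m,\qquad T_2=\frac{2\ell}\mu,\qquad T_0=\int_{\alpha_1}^{\alpha_2}\frac{d\phi}{b(\phi)},
\]
so that $T=T_1+T_2+2T_0$.

{\bf Step 1}: we derive two differential inequalities. Define the $2\pi$-periodic function $g_1$ by $g_1=(1-\lambda_1\mu)/(b-\mu)$ on the arc $|\phi|<\alpha_1$, and by $g_1=\lambda_1$ elsewhere. If this arc is nonempty, then $m=\mu$ and $b>\mu$ on it. On $J$, let $g_2=(1+\lambda_2\mu)/(b+\mu)$. Then
\begin{align}
1+\lambda_1\dot y&\ge g_1(\phi)\dot\phi\quad\text{for all }\phi,\label{g1}\\
1+\lambda_2\dot y&\ge g_2(\phi)\dot\phi\quad\text{for }\phi\in J.\label{g2}
\end{align}
Indeed, outside the arc $|\phi|<\alpha_1$, the slack in \eqref{g1} is $1-\lambda_1b\ge0$. On that arc and on $J$, the respective slacks are
\begin{equation}\label{slack}
\frac{(\lambda_1b-1)(\mu+\dot y)}{b-\mu}\ge0,\quad
\frac{(1-\lambda_2b)(\mu-\dot y)}{b+\mu}\ge0 .
\end{equation}
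Equality holds on the corresponding strokes of the shuttle, including when $\alpha_1=0$. Hence
\begin{equation}\label{int}
\int_{-\alpha_1}^{\alpha_1}g_1=T_1-2\ell\lambda_1,\qquad
\int_Jg_2=T_2+2\ell\lambda_2 .
\end{equation}

{\bf Step 2}: we treat the case $\ell=\ell_*$. Here $\alpha_1=\alpha_2$ and $\lambda_1=\lambda_2$. Let $g$ be the periodic function equal to $g_1$ on $|\phi|<\alpha_1$ and to $g_2$ on $J$. Then $1+\lambda_1\dot y\ge g(\phi)\dot\phi$ everywhere, and $\int_0^{2\pi}g=T$. Integration gives $L+2r\lambda_1\ge\Delta\phi/\Omega-\mathcal O(1)$, as required.

{\bf Step 3}: we treat the case $\ell=r<\ell_*$. Let
\[
\eta=r+y\ge0,\qquad\zeta=r-y\ge0 .
\]
Suppose that $\phi(t_0)=-\alpha_1$, and that $t_4$ is the first later time with $\phi=2\pi-\alpha_1$. We do not assume that $\phi$ is monotone.

Call a subinterval of $[t_0,t_4]$ a \emph{crossing} if $\phi$ goes from $\alpha_2$ to $2\pi-\alpha_2$ on it and lies in the interior of $J$ in between. The crossings are disjoint and finite in number, and there is at least one. Let $t_2$ be the start of the first crossing and $t_3$ the end of the last. Let $t_1$ be the last time before $t_2$ with $\phi=\alpha_1$. We bound the four resulting durations.

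(i) By \eqref{g1} and \eqref{int},
\begin{equation}\label{d1}
t_1-t_0\ge T_1-\lambda_1\zeta(t_0)-\lambda_1\eta(t_1).
\end{equation}

(ii) Let $\tilde b$ equal $b$ on $[\alpha_1,\alpha_2]$, extended continuously to $\mathbb R$ by constants. It is positive and nonincreasing. On $[t_1,t_2]$ we have $\phi\in[\alpha_1,2\pi-\alpha_2]$, so $x=\phi-\eta$ satisfies
\[
\dot x=b(\phi)\le\tilde b(\phi)\le\tilde b(x).
\]
Now $1/\tilde b=\lambda_1$ to the left of $\alpha_1$, and $1/\tilde b\le\lambda_2$ everywhere. Therefore
\begin{equation}\label{d2}
\begin{split}
t_2-t_1&\ge\int_{\alpha_1-\eta(t_1)}^{\alpha_2-\eta(t_2)}\frac{dx}{\tilde b(x)}\\
&\ge T_0+\lambda_1\eta(t_1)-\lambda_2\eta(t_2).
\end{split}
\end{equation}

(iii) By \eqref{g2} and \eqref{int}, a crossing $[t',t'']$ lasts at least $T_2+\lambda_2\eta(t')+\lambda_2\zeta(t'')$. All three terms are nonnegative. Whether or not the first and last crossings coincide, it follows that
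\begin{equation}\label{d3}
t_3-t_2\ge T_2+\lambda_2\eta(t_2)+\lambda_2\zeta(t_3).
\end{equation}

(iv) On $[t_3,t_4]$ we have $2\pi-\phi\in[\alpha_1,2\pi-\alpha_2]$. So $x=2\pi-\phi-\zeta$ satisfies $-\dot x=b(\phi)\le\tilde b(x)$. As in (ii),
\begin{equation}\label{d4}
t_4-t_3\ge T_0+\lambda_1\zeta(t_4)-\lambda_2\zeta(t_3).
\end{equation}

Adding \eqref{d1}--\eqref{d4} yields
\[
t_4-t_0\ge T+\lambda_1\big(\zeta(t_4)-\zeta(t_0)\big).
\]
The last term telescopes, so $n$ consecutive turns take at least $nT-2r\lambda_1$. A phase gain $\Delta\phi$ contains at least $\Delta\phi/(2\pi)-2$ such turns, which proves the claim.

{\bf Step 4}: we treat the case $\Omega=0$. If $\beta+\mu\le1$, then $\dot\phi\le1+\cos\phi$, so $\Delta\phi\le2\pi$. Otherwise there is $r_0\in[r,\ell_*)$ with $b(\alpha_2(r_0))=0$. The input also satisfies \eqref{phase} for every radius $r'\in(r_0,\ell_*)$. As $r'\downarrow r_0$, the integral in \eqref{Omega} diverges, so $\Omega(\beta,\mu,r')\to0$. Step 3 with $r'$ close to $r_0$ completes the proof.\hfill$\blacksquare$

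\section{Proof of Proposition \ref{speed}}

Let $\mu_0=\max\{0,1-\beta\}$. For $\mu\in(\mu_0,1]$ we have $m=\mu$. For $r\ge\ell_*$, the period in \eqref{Omega} is then $T_*(\mu)=4\ell_*/\mu$, which is continuous in $\mu$.

{\bf Step 1}: we prove (a) and (b). Consider any periodic input with $|\dot y|<\mu$ almost everywhere, for which some solution gains $2\pi$ in one period. In Step 2 of Appendix A, the slacks \eqref{slack} are then positive except at $\phi=\pm\alpha_1$ modulo $2\pi$. Integrating over the period shows that it is strictly greater than $T_*(\mu)$.

Applied to the shuttle of a lower speed, this shows that $T_*$ is strictly decreasing. Applied to $y=-\sin(\beta t)/\beta$ and $\phi=\beta t$, it gives $T_*(1)<2\pi/\beta$. On the other hand, comparison gives $2\pi/T_*(\mu)\le\rho_0(\beta+\mu)$, which is less than $\beta$ for $\mu$ near $\mu_0$. Thus $T_*(\mu_*)=2\pi/\beta$ for exactly one $\mu_*\in(\mu_0,1)$.

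Part (a) follows from the monotonicity of $\Omega$ in $r$. If $\mu_*<\mu\le1$, then $\ell_*=\mu T_*/4<\pi/(2\beta)$. Since \eqref{radius} means $r\ge\pi/(2\beta)$, part (b) follows for these $\mu$. It extends to $\mu>1$ by monotonicity.

{\bf Step 2}: we identify $\mu_*$. Let $\bar\ell=\pi\mu/(2\beta)$. The sign of $\mu-\mu_*$ is that of $\bar\ell-\ell_*$, and hence that of $\alpha_1(\bar\ell)-\alpha_2(\bar\ell)$. Solve \eqref{alpha} by the half-angle substitution. Both angles lie in $(0,\pi)$ at $\bar\ell$ exactly when $\sigma_+<4$, and then
\begin{align*}
\tan\frac{\alpha_1(\bar\ell)}2&=\frac{\beta+1-\mu}{\beta}\,h(\sigma_-),\\
\cot\frac{\alpha_2(\bar\ell)}2&=\frac{\beta-1+\mu}{\beta}\,h(\sigma_+).
\end{align*}
In particular $\sigma_+<4$ at $\mu_*$, and
\begin{equation}\label{sign}
\sgn(P-1)=\sgn(\mu-\mu_*)\quad\text{whenever }\sigma_+<4 .
\end{equation}

{\bf Step 3}: we prove (c). Put $E=\beta^{-2}$, $c=(1-\mu)^2$ and $N_j=4j^2-1$. The product formulas for the sine and cosine, together with $h(1)=1$, give
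\[
h(\sigma)=\prod_{j\ge1}\Big(\frac{4j^2-\sigma}{N_j}\Big)^{(-1)^j}.
\]
Therefore $H(E)=\ln P$ has the form
\[
H(E)=\ln(1-cE)+\sum_{j\ge1}(-1)^j\ln G_j,
\]
where
\begin{gather*}
G_j=\frac{(4j^2-\sigma_-)(4j^2-\sigma_+)}{N_j^2}=1+A_jE+B_jE^2,\\
A_j=\frac{2(1-\mu^2)}{N_j}-\frac{4\mu^2}{N_j^2},\qquad B_j=\frac{(1-\mu^2)^2}{N_j^2}.
\end{gather*}
Partial fractions give
\[
\sum_{j\ge1}\frac{(-1)^j}{N_j}=\frac12-\frac\pi4,\qquad
\sum_{j\ge1}\frac{(-1)^j}{N_j^2}=\frac\pi8-\frac12,
\]
and $\sum_{j\ge1}N_j^{-2}=\pi^2/16-1/2$. It follows that
\[
H(0)=0,\qquad H'(0)=2\mu-\pi/2 .
\]
For fixed $\mu\in(\pi/4,1)$ and all large $\beta$, we thus have $P>1$ and $\sigma_+<4$. By \eqref{sign}, $\limsup_{\beta\to\infty}\mu_*\le\pi/4$.

It remains to show that $\mu_*>\pi/4$ for every $\beta$. This is clear if $\beta\le1-\pi/4$, since $\mu_*>\mu_0$. Otherwise set $\mu=\pi/4$, so that $0<E<1/c$. On this whole range,
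\[
\sigma_+=1+2\mu\sqrt E-(1-\mu^2)E\le\frac1{1-\mu^2}<4,
\]
so every $G_j$ is positive. Since $H'(0)=0$,
\[
\frac{H'(E)}E=-\frac{c^2}{1-cE}+\sum_{j\ge1}(-1)^j\frac{2B_j-A_j^2-A_jB_jE}{G_j}.
\]
The term $j=1$ is negative, because $-0.02<A_1<0$ and $B_1>0.016$. For $j\ge2$ we have $0<A_j<2\sqrt{B_j}$. The numerator is then at most $B_j(2+A_jE)\le2B_jG_j$ in absolute value. Finally,
\[
\sum_{j\ge2}2B_j=2\Big(1-\frac{\pi^2}{16}\Big)^2\Big(\frac{\pi^2}{16}-\frac{11}{18}\Big)<0.0017,
\]
whereas $c^2=(1-\pi/4)^4>0.0021$. Hence $H'<0$ on $(0,1/c)$, and so $P<1$ there. By \eqref{sign}, $\mu_*>\pi/4$.\hfill$\blacksquare$

\end{document}
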